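# LOWER AND UPPER BOUNDS ON THE NUMBER OF FUNCTION EVALUATIONS IN SEPARABLE CONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

Consider a sum of $n$ univariate convex functions, each linear between consecutive integers and accessible only by evaluation. We show that it can be minimized exactly over any given compact convex set with $O(n\log(2+B/n))$ evaluations, where $B$ is the $\ell_1$ norm of an optimal solution. The constant is absolute: neither the constraints nor the sizes of the function values enter. The same bound holds for integer optimization over totally unimodular systems, polymatroid intersections and submodular flows. It is optimal for the simple allocation problem. For deterministic algorithms it is also optimal for circulations in every bridgeless network with large uniform capacities.

If instead each function has at most $N$ linear pieces, with known but unevenly spaced breakpoints, the worst case deterministic number of evaluations over polytopes is $n\min\{N,\sqrt n\}$, up to logarithmic factors. These results count evaluations and do not assert faster running times.

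## 1. Introduction.

The subject of this paper is the problem

$$\text{(P)}\qquad \min\Big\{F(\mathbf x)=\sum_{j=1}^n f_j(x_j)\ \Big|\ \mathbf x\in K\Big\},$$

where $K\subset\mathbb R^n$ is a known nonempty compact convex set, and each $f_j$ is a convex function available only through an oracle. Unless stated otherwise, $f_j$ is linear between consecutive integers. We ask how many values of the individual functions must be read in order to solve (P) exactly.

For $K=\{\mathbf x\ge \mathbf 0\mid \sum_j x_j=B\}$, this is the simple allocation problem with the sign of the objective reversed. Frederickson and Johnson (1982) solved it in time $O(n\log(B/n))$. Hochbaum (1994) gave a matching lower bound on comparisons, and a scaling algorithm that uses this many evaluations over any polymatroid (see also Moriguchi and Shioura 2004). She used the allocation problem as a source of lower bounds for nonlinear optimization over more general constraints. Whether those constraints force more evaluations was not determined.

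The standard upper bounds beyond polymatroids are much larger. For an integer matrix with subdeterminants bounded by $\Delta$, Hochbaum and Shanthikumar (1990) use order $n\Delta$ grid points per variable at each scale. This amounts to order $n^2\Delta\log B$ evaluations. For a network with $m$ arcs, capacity scaling (Minoux 1986) re-evaluates the costs along $O(m)$ augmenting paths at each scale. Hunkenschröder, Koutecký, Levin and Vu (2025) attain order $n\log B$ for matrices with bounded entries and bounded primal treedepth, with a constant that depends on these parameters. Explicit quadratic objectives admit strongly polynomial algorithms over combinatorial matrices (Végh 2016; Cui, Li and Miao 2026), but there the functions are given in full.

The closest earlier result that we know is due to Dong, Jiang, Lee, Padmanabhan and Ye (2022). They minimize a sum of Lipschitz convex functions, each depending on few variables, with a nearly linear number of subgradient calls. Their algorithm approximates the optimal value, and its bound contains the logarithm of the Lipschitz constant divided by the allowed error. For exact optimization, such a bound depends on the function values.

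Our main result is that no convex feasible region requires more evaluations than the simple allocation problem, up to a constant factor.

**THEOREM A.** *There is a deterministic algorithm that solves (P) with $O(n\log(2+B/n))$ evaluations, where $B$ is the least $\ell_1$ norm of an optimal solution. The constant is absolute, and $B$ need not be known. If $K$ is given by linear inequalities, the remaining work consists of $O(n\log(2+B/n))$ linear programs in $O(n)$ variables, with $O(n)$ further arithmetic operations for each.*

As a consequence, convex cost integer flow on $m$ arcs with capacities at most $U\ge2$ needs only $O(m\log U)$ evaluations. For arbitrary convex functions of continuous variables, under linear equations and bounds, an $\epsilon$-accurate solution needs $O(n\log(2+\kappa B/\epsilon))$ evaluations. Here $B$ bounds the $\ell_1$ norm of the feasible points and $\kappa$ is the circuit imbalance of the matrix.

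Theorem A rests on a new kind of proximity theorem. The classical theorems bound the error of a coarse solution in every coordinate, which costs a factor $n\Delta$. We bound only a weighted average of the errors. This costs a constant factor for every $K$, and the weights can be read from a dual solution. Each variable then keeps its own scale, which can move down or up.

One might expect the logarithm in Theorem A to reflect a binary search among the pieces of each function. Our second result shows that this explanation fails.

**THEOREM B.** *Let $K$ be a polytope, and let each $f_j$ have at most $N\ge 2$ linear pieces with known, arbitrarily spaced breakpoints. A deterministic algorithm with unrestricted computation can solve (P) with*
$$O\big(n\min\{N,\sqrt n\log N\}\big)$$
*evaluations. For some polytopes and breakpoints, every deterministic algorithm needs*
$$\Omega\Big(\frac n{\log n}\min\Big\{N,\sqrt{n/\log n}\Big\}\Big).$$

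Thus with $N=\lceil\sqrt n\rceil$ pieces per variable, a $1/\mathrm{polylog}(n)$ fraction of all the slopes may have to be read. This is far above the counting bound $n\log N$.

Section 2 fixes the model and lists the special cases. The lower bounds are proved in §3 and the proximity theorem in §4. Section 5 gives the main algorithm and its consequences, §6 gives the upper bound of Theorem B, and §7 lists open questions.

## 2. Preliminaries, notation and applications.

An *evaluation* returns the exact real number $f_j(\xi)$ for one index $j$ and one point $\xi$. The lower bounds allow unlimited computation on the answers. When the functions are linear between consecutive integers we take $\xi$ to be an integer, which changes the count by a factor of at most two. A piecewise linear function given on an interval is extended to $\mathbb R$ by continuing its first and last pieces, at a cost of four evaluations. Vectors are written in bold, and logarithms are to base 2 unless marked otherwise.

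We apply Theorem A to three classes of problems.

(1) *Box-integer polytopes.* A polytope is *box-integer* if its intersection with every box having integer bounds has only integer vertices. Examples are totally unimodular systems with integer data, which include network flows and their duals. Integral polymatroids, intersections of two of them, and integral submodular flow polytopes are also box-integer (Edmonds and Giles 1977). All the allocation problems of Hochbaum (1994) with integer data belong to this class.

(2) *General integer programs.* Here
$$K=\{\mathbf x\mid A\mathbf x=\mathbf b,\ \mathbf l\le \mathbf x\le \mathbf u\},\tag{1}$$
the data are integers, and every subdeterminant of $A$ has absolute value at most $\Delta$, where $\Delta\geq1$. If $K$ has an integer point, then every optimal solution of (P) is within $\ell_\infty$ distance $n\Delta$ of an optimal integer solution (Hochbaum and Shanthikumar 1990, Theorem 3.3).

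(3) *Continuous problems.* Here $K$ is as in (1) with real data, and the $f_j$ are arbitrary convex functions on $\mathbb R$. A point is *$\epsilon$-accurate* if it is within $\ell_\infty$ distance $\epsilon$ of an optimal solution. A *circuit* is a nonzero vector in $\ker A$ with minimal support. The *circuit imbalance* $\kappa\geq1$ is the largest absolute ratio of two nonzero entries of a circuit. It equals 1 for totally unimodular matrices. Every vector in $\ker A$ is a sum of at most $n$ circuits whose nonzero entries agree with it in sign (Rockafellar 1969).

## 3. Lower bounds.

### 3.1. *The simple allocation problem.*

A lower bound on comparisons does not by itself bound evaluations, since one real answer can carry many bits. We therefore give a short proof for our model. It uses the nested intervals technique of Nemirovski and Yudin (1983).

**THEOREM 3.1.** *Let $n\ge2$, $B\ge 8(n-1)$ and $h=\lfloor\log_4(B/(2n-2))\rfloor$. A randomized algorithm that solves every simple allocation instance with probability at least $2/3$ makes, on some instance, at least $(n-1)h/6$ evaluations in expectation.*

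PROOF. Let $I_0=[0,2\cdot4^h]$. Given $h$ bits, let $I_k$ be the second or third quarter of $I_{k-1}$, according to the $k$th bit. Let $I_{h+1}$ be the midpoint of $I_h$. Define a function with value $8^{-k}$ at the ends of $I_k$ for $0\le k\le h+1$, linear between these points, and with slopes $-1$ and $1$ outside $I_0$.

For $1\le k\le h$, the absolute slopes on $I_{k-1}\setminus I_k$ are $\lambda_k$ and $\lambda_k/2$, where $\lambda_k=7\cdot8^{-k}/|I_k|$. Each $\lambda_k$ is half the preceding one, and the absolute slopes on $I_h$ are $\lambda_h/4$. Hence the function is convex. Its unique minimizer determines the bits.

Choose $f_1,\dots,f_{n-1}$ in this way with independent random bits, and put $f_n=0$. The optimal solution determines all $(n-1)h$ bits.

On a query at $\xi$, reveal the bits of the queried function in order, until $\xi$ lies outside the interior of the current interval or no bits remain. This determines the answer. Each new bit ends the process with probability at least $1/2$, so a query reveals at most two new bits in expectation. If some bit is never revealed, the output is correct with probability at most $1/2$. All bits must therefore be revealed with probability at least $1/3$, and the bound follows. □

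### 3.2. *Every network.*

The next bound applies to each network separately, even when its space of circulations has dimension one.

**THEOREM 3.2.** *There is an absolute constant $C$ with the following property. Take any directed graph with $m$ arcs and no bridge, and let $K$ be the set of circulations with $|x_e|\le U$, where $U\ge Cm$. Every deterministic algorithm for (P) needs $\Omega(m\log(U/m))$ evaluations in the worst case.*

PROOF. We first give an adversary for minimizing a sum of $k$ convex functions of one common variable. Fix a smooth function $\psi$ supported on $[-1,1]$, with $\psi(u)=u$ for $|u|\le1/2$. Fix an integer $C\ge4$ with $|\psi''|\le C/2$.

The adversary keeps an integer $c$, a power $r$ of $C$, and $k$ convex functions. Each function equals $\xi^2$ plus an affine function on $J=(c-r,c+r)$. Their sum is minimized at $c$, and at most $k/2$ past queries lie in $J$. Initially $c=0$ and every function is $\xi^2$. The instance consists of the restrictions of these functions to the integers.

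Suppose $r\ge C$. There are $k'\ge k/2$ functions with no query in $J$. Add $\lambda r^2\psi((\xi-c)/r)$ to each of them, where $\lambda=\pm2k/(k'C)$. No past answer changes, and convexity is preserved because $|\lambda|\le4/C$. The minimizer moves to $c\mp r/C$, and the adversary can continue with this center and radius $r/C$. Both signs are possible, so the algorithm cannot stop while $r\ge C$.

The adversary makes this move when a pending query would raise the number of queries in $J$ above $k/2$. The two possible new intervals are disjoint. It chooses one containing at most half of these queries, the pending one included. Each move thus requires at least $k/4$ new queries. Starting from radius $r$, the algorithm makes at least $(k/4)\log_C r$ queries.

Now call two arcs equivalent if their flows agree, up to a fixed sign, in all circulations. Contract all but one arc of each class. The resulting graph has the same circulations, and its components are 3-edge-connected. As in Jaeger (1979), double its edges and use the theorem that a 6-edge-connected graph has three edge-disjoint spanning trees (Nash-Williams 1961; Tutte 1961). This gives three spanning forests with no arc common to all three. One of them omits classes containing at least $m/3$ arcs in total.

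The flows on the omitted classes can be chosen independently. If each has absolute value at most $U/m$, the resulting circulation lies in $K$. Give all other arcs zero cost. Run the adversary separately on each omitted class, starting with the largest power of $C$ not exceeding $U/m$, and sum the bounds. □

### 3.3. *Unevenly spaced breakpoints.*

We now prove the lower bound of Theorem B. The construction stores many copies of a search problem in the same variables, one copy at each scale. The search problem is adapted from the pointer function of Göös, Pitassi and Watson (2018).

**THEOREM 3.3.** *For all large $n$ and all $N\ge2$, there are a polytope $K\subset\mathbb R^n$ and integer breakpoints giving at most $N$ pieces per variable, for which every deterministic algorithm needs $\Omega\big((n/\log n)\min\{N,\sqrt{n/\log n}\}\big)$ evaluations in the worst case.*

PROOF. Let $q$ be a prime, chosen below. Put $L=\min\{q,\lfloor N/2\rfloor\}$ and $M=3n$.

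*The functions.* Variable $j$ has a hidden bit $z_{j\ell}$ at each *level* $\ell=0,\dots,L-1$. Its breakpoints are $0,1,M,\dots,M^{2L-1}$, and
$$f_j(0)=0,\qquad f_j(M^{2\ell})=M^{5\ell},\qquad f_j(M^{2\ell+1})=M^{5\ell+2+z_{j\ell}}.$$
The slope of the piece with right end $t$ lies between $f_j(t)/t$ and $2f_j(t)/t$. The ratio $f_j(t)/t$ grows by a factor of at least $M$ from one positive breakpoint to the next. So $f_j$ is convex. Each evaluation depends on at most one hidden bit.

*Cells and symbols.* We use the points, lines and directions of the plane $\mathbb F_q^2$. An *instruction* is a pair (level, direction), or one of two different stop signs. A *symbol* is blank, $\mathrm{link}(p)$ or $\mathrm{head}(p,\iota)$, where $p$ is a point and $\iota$ is an instruction.

There are $O(q^4)$ symbols. Encode each by a binary word followed by its complement, using $w=O(\log q)$ bits. For every ordered pair of distinct symbols, some position has a 1 in the first code and a 0 in the second.

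Choose $q=\Theta(\sqrt{n/\log n})$ with $3q^2w\le n$, and form $3q^2$ disjoint *cells* of $w$ variables each. We use only inputs in which the bits of each cell spell a symbol at each level.

*Records.* Suppose $q^2$ cells have been identified with the points of the plane, and a direction has been chosen. A *record* assigns symbols to $2q-1$ of these cells, as follows.

- On one line in the chosen direction, one cell holds $\mathrm{head}(p_1,\iota)$ and all the others are blank.
- There are points $p_1,\dots,p_{q-1}$, one on each of the other parallel lines. The cell $p_i$ holds $\mathrm{link}(p_{i+1})$, where $p_q=p_{q-1}$.

Two distinct records assign different symbols to some common cell. Indeed, if their head lines differ, one record puts a link on the head line of the other. If their head lines coincide and they agree on all common cells, then they have the same head, and following the links shows that they are equal.

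*The polytope.* A *history* is a sequence of records, each with a level. The first has level $L-1$ and a fixed direction. Each record is placed on the first $q^2$ cells to which no earlier record assigns a symbol, identified with the plane in a fixed order. Its instruction either ends the history, or gives the direction and the strictly lower level of the next record. Fewer than $2q^2$ cells are ever assigned, so enough cells remain.

For a history $\sigma$, define
$$x_j^\sigma=\begin{cases}M^{2\ell}&\text{if a record of level $\ell$ prescribes the bit 1 for variable $j$,}\\ M^{2\ell+1}&\text{if a record of level $\ell$ prescribes the bit 0 for variable $j$,}\\0&\text{otherwise.}\end{cases}$$
Let $K$ be the convex hull of these points.

*Claim. If the input agrees with every record of $\sigma$, then $\mathbf x^\sigma$ is the unique optimal solution, and it differs from $\mathbf x^\tau$ for every other history $\tau$.*

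Choose a subgradient $\mathbf y\ge\mathbf 0$ of $F$ at $\mathbf x^\sigma$, taking the left slope where the bit 0 is prescribed and the right slope elsewhere. Let $\tau\ne\sigma$. The first records at which they differ have the same plane, the same direction and the same level $\ell$. The two points agree on the variables of all earlier records.

Each remaining variable satisfies $y_jx_j^\sigma\le2M^{5\ell+2}$. For some remaining variable, $\sigma$ prescribes 1 and $\tau$ prescribes 0 at level $\ell$, and for that variable $y_jx_j^\tau\ge M^{5\ell+3}$. Hence
$$\mathbf y\cdot(\mathbf x^\tau-\mathbf x^\sigma)\ge M^{5\ell+3}-2nM^{5\ell+2}>0,$$
which proves the claim.

*The adversary.* We let a query reveal the whole symbol of one cell at one level. The adversary builds a history one record at a time. When work on a record begins, every line in its direction has a cell not yet queried at its level.

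A new query is answered with a blank, unless it is at the current level and asks for the last unqueried cell of one of these lines. In that case, if another of the lines is still incomplete, the answer is a link to the preceding link cell of this record. The first link points to itself. If no other line is incomplete, the answer is a head pointing to the latest link cell, and the record is complete.

The instruction in that head names the highest lower level at which at most $q^2/2$ cells have been queried. If there is no such level, it is a stop sign. A suitable direction in the next plane exists, because $q$ lines with distinct directions cover at least $q+(q-1)+\dots+1>q^2/2$ points.

While a record is incomplete, the adversary can complete it with either stop sign. By the claim, these two inputs have different unique optimal solutions, so the algorithm cannot yet halt. When the history ends, more than $q^2/2$ cells have been queried at every level, whether that level was used or skipped. The total exceeds $Lq^2/2$. □

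## 4. A proximity theorem.

We return to functions that are linear between consecutive integers. Give each variable an integer *center* $\mu_j$ and a *scale* $s_j\in\{1,2,4,\dots\}$. Its *grid* consists of the 23 points $\mu_j+ks_j$ with $|k|\le11$. We evaluate $f_j$ at each grid point $p$ and at $p+1$.

Let $\bar f_j$ be the piecewise linear interpolant of $f_j$ on the grid, with value $+\infty$ beyond the two extreme grid points. Then $\bar f_j\ge f_j$. Put $\bar F(\mathbf x)=\sum_j\bar f_j(x_j)$, and let $W$ be the box on which $\bar F$ is finite. The *scaled problem* is to find one of the following:

(i) a point $\mathbf x\in K\cap W$ and a vector $\mathbf y$ such that $y_j\in\partial\bar f_j(x_j)$ for all $j$, and $\mathbf y\cdot\mathbf z\ge\mathbf y\cdot\mathbf x$ for all $\mathbf z\in K$;

(ii) a vector $\mathbf y\ne\mathbf 0$ such that $\mathbf y\cdot\mathbf z\ge\mathbf y\cdot\mathbf w$ for all $\mathbf z\in K$ and $\mathbf w\in W$.

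If $K$ meets the interior of $W$, then (i) is the optimality condition for minimizing $\bar F$ over $K$. Otherwise (ii) holds by separation.

When $K=\{\mathbf x\mid A\mathbf x\ge\mathbf b\}$, minimizing $\bar F$ is a linear program with 22 bounded copies of each column of $A$. One can then take $\mathbf y=A^T\boldsymbol\pi$, where $\boldsymbol\pi$ is the vector of row multipliers in an optimal dual solution or in a Farkas certificate.

**PROXIMITY THEOREM (THEOREM 4.1).** *From a solution of the scaled problem, $O(n)$ arithmetic operations yield disjoint sets $I,O\subseteq\{1,\dots,n\}$, weights $\omega_j>0$ for $j\in I\cup O$, and grid points $c_j$ for $j\in I$, with the following properties.*

(a) *Every $j\in I$ has $s_j\ge2$.*

(b) *Every optimal solution $\mathbf x^*$ of (P) satisfies*
$$\sum_{j\in I}\omega_j\Big(\frac{|x_j^*-c_j|}{s_j}-1\Big)+\sum_{j\in O}\omega_j\Big(11-\frac{|x_j^*-\mu_j|}{s_j}\Big)\le0.\tag{2}$$

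(c) *If $I\cup O$ is empty, then the solution is of type* (i) *and $\mathbf x$ is optimal for (P).*

DISCUSSION. A variable in $I$ is predicted to lie within one grid step of $c_j$. A variable in $O$ is predicted to lie outside its grid. Any one prediction may be badly wrong. Inequality (2) says that they are right on average.

PROOF. In case (ii), maximizing over $\mathbf w\in W$ gives
$$\sum_j|y_j|\,|x_j^*-\mu_j|\ge\mathbf y\cdot(\mathbf x^*-\boldsymbol\mu)\ge11\sum_j|y_j|s_j.$$
Take $I=\emptyset$, $O=\{j\mid y_j\ne0\}$ and $\omega_j=|y_j|s_j$.

In case (i), put
$$g_j(\xi)=f_j(\xi)-\bar f_j(x_j)-y_j(\xi-x_j).$$
Since $\mathbf y\cdot\mathbf x^*\ge\mathbf y\cdot\mathbf x$,
$$\sum_jg_j(x_j^*)\le F(\mathbf x^*)-\bar F(\mathbf x)\le F(\mathbf x^*)-F(\mathbf x)\le0.\tag{3}$$

Fix $j$ and drop it from the notation. The function $g$ is convex, and it is nonnegative at every grid point because $y\in\partial\bar f(x)$. For a grid point $p$, the number $d(p)=g(p+1)-g(p)$ is known and is a subgradient of $g$ at $p$. Therefore
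$$g(\xi)\ge d(p)(\xi-p)\qquad\text{for all }\xi.\tag{4}$$
The numbers $d(p)$ are nondecreasing along the grid. There are three cases.

*Some $d(p)$ is zero.* Then $g\ge0$ by (4). Put $j$ in neither set.

*All $d(p)$ are positive, or all are negative.* Let $p$ be the leftmost grid point in the first case and the rightmost in the second. By (4),
$$g(\xi)\ge|d(p)|\,(11s-|\xi-\mu|).$$
Put $j$ in $O$, with $\omega=s|d(p)|$.

*There are adjacent grid points with $d(p)<0<d(p+s)$.* If $s=1$, these are the left and right slopes of $g$ at $p+1$. Then $g\ge g(p+1)\ge0$, and we put $j$ in neither set.

If $s\ge2$, let $\theta=\min\{-d(p),d(p+s)\}$. Take $c=p$ if $\theta=d(p+s)$, and $c=p+s$ otherwise. We claim that
$$g(\xi)\ge\theta\,(|\xi-c|-s).$$
Suppose $c=p$. For $\xi\ge p$, the claim is (4) at $p+s$. For $\xi\le p$, inequality (4) at $p$ gives $g(\xi)\ge\theta|\xi-p|$, which is stronger. The case $c=p+s$ is symmetric. Put $j$ in $I$, with $\omega=s\theta$.

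Substituting these lower bounds on the $g_j$ into (3) gives (2). If both sets are empty, then every $g_j$ is nonnegative, and (3) forces $F(\mathbf x)=F(\mathbf x^*)$. □

## 5. The main algorithm.

The algorithm accumulates the predictions for each variable and acts when their total weight reaches a threshold. Reversing an earlier refinement is an idea familiar from binary search with noisy comparisons (Feige, Raghavan, Peleg and Upfal 1994). Solving subproblems over a moving box goes back to Marsten, Hogan and Blankenship (1975).

**Algorithm RESCALE**

Input: initial centers $\mu_j^0$ and scales $s_j^0$.

Step 0: For every $j$, set $\mu_j=\mu_j^0$, $s_j=s_j^0$ and $\alpha_j=\beta_j=\gamma_j=0$. Make the evaluations for all the grids.

Step 1: Solve the scaled problem and apply Theorem 4.1. If $I\cup O=\emptyset$, output $\mathbf x$ and stop.

Step 2: Make the updates
$$\alpha_j\leftarrow\alpha_j+\eta\omega_j,\quad\gamma_j\leftarrow\gamma_j+\eta\omega_jc_j\quad(j\in I),\qquad\quad\beta_j\leftarrow\beta_j+\eta\omega_j\quad(j\in O),$$
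using the largest $\eta$ that keeps every $\alpha_j\le3/2$ and every $\beta_j\le1/2$.

Step 3: *Rescale* each variable that has reached a threshold.

- If $\beta_j=1/2$, double $s_j$.
- If $\alpha_j=3/2$, move the center to a point of $\mu_j+(s_j/2)\mathbb Z$ nearest to $\mu_j/4+\gamma_j/2$, and then halve $s_j$.

For each rescaled variable, reset $\alpha_j=\beta_j=\gamma_j=0$ and make the evaluations for its new grid. Go to Step 1.

Only one of $\alpha_j,\beta_j$ changes in an iteration, so the two cases in Step 3 are exclusive. By Theorem 4.1(a), a scale equal to 1 is never halved. Hence centers and scales remain integers. The new center lies within the old grid's range, so it is found among a constant number of candidates.

**THEOREM 5.1.** *Let $\mathbf x^*$ be any optimal solution of (P), and put*
$$T=\sum_{j=1}^n\Big(\frac{|x_j^*-\mu_j^0|}{s_j^0}+3\log s_j^0+\frac32\Big).$$
*Algorithm RESCALE outputs an optimal solution after at most $T$ rescalings. It solves at most $T+1$ scaled problems and makes at most $46(n+T)$ evaluations.*

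PROOF. The output is optimal by Theorem 4.1(c). For the analysis, define
$$\Phi_j=\frac{(1-\beta_j)|x_j^*-\mu_j|+|\alpha_jx_j^*-\gamma_j|}{s_j}-\alpha_j+11\beta_j+3\log s_j.$$
At all times $\Phi_j\ge-3/2$. Initially $\sum_j\Phi_j=T-3n/2$.

By the triangle inequality, Step 2 increases $\sum_j\Phi_j$ by at most $\eta$ times the left side of (2). So the sum does not increase in Step 2. We show that rescaling a variable decreases its $\Phi_j$ by at least 1. Drop the index $j$, and let $\mu,s,\gamma$ denote the values just before the rescaling.

Suppose $\beta=1/2$. Since $\alpha\le3/2$,
$$\Phi\ge\frac{|x^*-\mu|}{2s}+4+3\log s.$$
After the rescaling, $\Phi=|x^*-\mu|/(2s)+3+3\log s$.

Suppose $\alpha=3/2$, and put $\nu=\mu/4+\gamma/2$. Since $0\le\beta\le1/2$,
$$\Phi\ge\frac{\frac12|x^*-\mu|+|\frac32x^*-\gamma|}{s}-\frac32+3\log s\ \ge\ \frac{2|x^*-\nu|}{s}-\frac32+3\log s.$$
The new center is within $s/4$ of $\nu$, and the new scale is $s/2$. After the rescaling, therefore,
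$$\Phi\le\frac{2|x^*-\nu|}{s}-\frac52+3\log s.$$

There are thus at most $T$ rescalings. Every iteration except the last includes one, and each grid costs at most 46 evaluations. □

PROOF OF THEOREM A. Start with all centers zero and all scales equal to $s$. If $s\ge B/n$, then $T\le n(3\log s+5/2)$. Try $s=2^{2^k}$ for $k=0,1,2,\dots$, and abandon a trial when its number of rescalings exceeds this bound. Trial $k$ uses $O(n2^k)$ evaluations and scaled problems. Some trial with $2^k=O(\log(2+B/n))$ succeeds. □

If bounds $|x_j|\le u_j$ are known on $K$, choosing $s_j^0$ of order $1+u_j$ gives $O(\sum_j\log(2+u_j))$ evaluations. For a totally unimodular system, the algorithm of Tardos (1986) solves each scaled problem with a number of arithmetic operations polynomial in the dimensions.

**COROLLARY 5.2.** *Let $B$ be as in Theorem A.*

(a) *If $K$ is a box-integer polytope, an optimal integer solution can be found with $O(n\log(2+B/n))$ evaluations.*

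(b) *For a feasible general integer program as in §2, $O(n\log(2+B/n)+n^2\Delta)$ evaluations suffice, with unrestricted computation.*

PROOF. Let $\mathbf x$ solve (P). In (a), $F$ is linear on the box $\prod_j[\lfloor x_j\rfloor,\lfloor x_j\rfloor+1]$, and $2n$ evaluations determine it there. An optimal vertex of the intersection of this box with $K$ is integer and has value $F(\mathbf x)$. In (b), evaluate each $f_j$ at all integers within $n\Delta$ of $x_j$. □

**COROLLARY 5.3.** *For the continuous problem of §2, suppose $\|\mathbf x\|_1\le B$ on $K$. A feasible $\epsilon$-accurate solution can be found with $O(n\log(2+\kappa B/\epsilon))$ evaluations.*

PROOF. Put $\delta=\epsilon/(n\kappa)$. Let $\hat F$ be obtained by interpolating each $f_j$ on $\delta\mathbb Z$. After a change of units, Theorem A finds a minimizer $\hat{\mathbf x}$ of $\hat F$ over $K$ within the stated bound.

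Let $\mathbf x^*$ be a minimizer of $F$ nearest to $\hat{\mathbf x}$ in the $\ell_1$ norm, and suppose $\|\mathbf x^*-\hat{\mathbf x}\|_\infty>\epsilon$. Decompose $\mathbf x^*-\hat{\mathbf x}$ into circuits as in §2. One of them, $\mathbf g$, has an entry of absolute value greater than $\kappa\delta$. Hence $|x_j^*-\hat x_j|\ge|g_j|>\delta$ throughout its support.

For small $t>0$, both $\hat{\mathbf x}+t\mathbf g$ and $\mathbf x^*-t\mathbf g$ are feasible. In each coordinate of the support, the interpolation interval entered from $\hat x_j$ ends before reaching $x_j^*-tg_j$. Convexity then gives
$$0\le\hat F(\hat{\mathbf x}+t\mathbf g)-\hat F(\hat{\mathbf x})\le F(\mathbf x^*)-F(\mathbf x^*-t\mathbf g).$$
So $\mathbf x^*-t\mathbf g$ is optimal and nearer to $\hat{\mathbf x}$, a contradiction. □

## 6. Unevenly spaced breakpoints.

We now prove the upper bound of Theorem B. Reading everything takes $O(nN)$ evaluations, so it remains to prove the following.

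**THEOREM 6.1.** *If $K$ is a polytope and each $f_j$ has at most $N\ge2$ pieces with known breakpoints, then a deterministic algorithm with unrestricted computation solves (P) with $O(n^{3/2}\log N)$ evaluations.*

### 6.1. *Gaps and patterns.*

Reading a slope takes two evaluations. Begin by reading the first and last slopes of every function. An objective is *consistent* if it is convex, has the given breakpoints, and agrees with all slopes read so far.

Let $\Gamma_j\subset\mathbb R^2$ be the graph of $\partial f_j$, which is a monotone staircase. Consider two successive read pieces with at least one unread piece between them. Their *gap* is the closed rectangle spanned by the right end of the first and the left end of the second, viewed as horizontal segments of $\Gamma_j$.

The gaps of a variable are disjoint, and all consistent staircases agree outside them. A point of a consistent staircase that is not in a gap $Q$ lies on one of two *sides* of $Q$: it is coordinatewise at most the lower left corner, or coordinatewise at least the upper right corner.

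To avoid ties, we select a particular primal–dual pair. For $0<\rho<1$, the map $(x,y)\mapsto(x+\rho y,\ y+\rho x)$ takes $\Gamma_j$ to the graph of a continuous, strictly increasing function $\phi_j$. Minimizing $\sum_j\int_0^{\xi_j}\phi_j$ over $K$ shows that there is exactly one pair $P_\rho(F)=(\mathbf x,\mathbf y)$ satisfying
$$\begin{gathered}(x_j,y_j)\in\Gamma_j\ \text{ for all }j,\qquad\mathbf x+\rho\mathbf y\in K,\\(\mathbf y+\rho\mathbf x)\cdot(\mathbf z-\mathbf x-\rho\mathbf y)\ge0\ \text{ for all }\mathbf z\in K.\end{gathered}\tag{5}$$
These pairs stay bounded as $\rho\to0$, because $K$ and the slopes are bounded. By (5), the $\mathbf x$ part of every limit point solves (P).

Say that a pair *lies in* a gap of variable $j$ if $(x_j,y_j)$ does. The set of $\rho$ for which $P_\rho(F)$ lies in a given gap is semialgebraic. Membership is therefore constant for all small $\rho$. The *pattern* of $F$ is the set of gaps in which $P_\rho(F)$ lies for all small $\rho$.

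If some consistent objective has an empty pattern, then its pairs satisfy (5) for the true objective as well, for all small $\rho$. In that case we can output an optimal solution. Otherwise the next lemma applies.

**LEMMA 6.2.** *Put $\delta=1/(1000\sqrt n)$. If every consistent objective has a nonempty pattern, there is a probability vector $\pi$ on the gaps that gives weight at least $\delta$ to each of these patterns.*

PROOF. There are finitely many patterns. If the lemma fails, the minimax theorem gives a distribution on finitely many consistent objectives under which every gap belongs to the pattern with probability at most $\delta$. Fix $\rho$ small enough for all of them. Let $P=(\mathbf x,\mathbf y)$ and $P'=(\mathbf x',\mathbf y')$ be the pairs of two independent samples.

Adding the two inequalities obtained from (5) gives
$$(1+\rho^2)(\mathbf x-\mathbf x')\cdot(\mathbf y-\mathbf y')\le-\rho\big(\|\mathbf x-\mathbf x'\|_2^2+\|\mathbf y-\mathbf y'\|_2^2\big).\tag{6}$$

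Let $D(P,P')$ be the total area of the gaps that contain both pairs. Let $S(P,P')$ be the total area of the gaps that have the pairs on opposite sides. If the pairs share a gap of variable $j$, then $(x_j-x_j')(y_j-y_j')$ is at least minus its area. Otherwise this product is at least the total area of the gaps of variable $j$ that separate them. By (6),
$$S(P,P')\le D(P,P'),\quad\text{with strict inequality if }P\ne P'.\tag{7}$$

For fixed $P$, let $t(P)$ be the least number $t$ with $\Pr_{P'}[D(P,P')\le t]\ge3/4$. Every $P$ lies in a gap, so $\Pr_{P'}[P'=P]\le\delta$. Thus $t(P)>0$ by (7). Let $\tau>0$ be the least number with $\Pr[t(P)\le\tau]\ge7/8$, and call $P$ *central* if $t(P)\le\tau$.

With probability at least $1/8$ we have $t(P')\ge\tau$. Given such a $P'$, we have $D(P,P')\ge\tau$ with probability at least $1/4$, while $P$ fails to be central with probability at most $1/8$. Consequently
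$$\Pr[P\text{ is central and }D(P,P')\ge\tau]\ge\frac1{64}.\tag{8}$$

We now bound this probability from above. Each gap $Q$ has a side of probability at least $3/8$. Fix such a side, and say that the pairs on the other side are *beyond* $Q$. Put
$$r(Q)=\Pr[P\text{ is central and beyond }Q].$$

Fix a central $P$ and a gap $Q$ that it is beyond. With probability at least $3/8-1/4=1/8$, the pair $P'$ is on the opposite side of $Q$ and satisfies $D(P,P')\le\tau$. By (7),
$$\frac18\sum_{Q:\ P\text{ beyond }Q}\operatorname{area}(Q)\le\mathbb E_{P'}\big[S(P,P')\,\mathbf 1\{D(P,P')\le\tau\}\big]\le\tau.$$
Averaging over $P$ gives $\sum_Q\operatorname{area}(Q)\,r(Q)\le8\tau$.

Call $Q$ *inner* if $r(Q)\ge\delta$, and *outer* otherwise. The inner gaps have total area at most $8\tau/\delta$, and each contains both pairs with probability at most $\delta^2$. By Markov's inequality, their contribution to $D(P,P')$ reaches $\tau$ with probability at most $8\delta$.

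Next consider the outer gaps of one variable for which "beyond" means to the right. A pair lying in any of them lies in or beyond the leftmost one. So the probability that $P$ is central and lies in one of them is at most $2\delta$. The same holds on the left. Hence the probability that $P$ is central and shares an outer gap with $P'$ is at most $4n\delta^2$.

The left side of (8) is therefore at most $8\delta+4n\delta^2<1/64$, a contradiction. □

### 6.2. *The algorithm.*

PROOF OF THEOREM 6.1. Give every gap a counter, which is zero when the gap is created. While no consistent objective has an empty pattern, take $\pi$ from Lemma 6.2 and add $\eta\pi$ to the counters, using the largest $\eta$ that keeps them all at most 1. In each gap whose counter reaches 1, read the middle unread slope. This replaces the gap by at most two gaps contained in it, each with at most half as many unread pieces.

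Let $H$ be the sum of the values of $\eta$. The number of slopes read in this process is at most $H$.

For each variable, the gaps that ever belong to the pattern of the true objective form a nested sequence of length at most $1+\log N$. Over all variables, their counters receive at most $n(1+\log N)$ in total. By Lemma 6.2 they receive at least $\delta H$. Hence
$$H\le1000\,n^{3/2}(1+\log N).\qquad\square$$

Theorems 3.3 and 6.1 together prove Theorem B.

## 7. Concluding remarks.

Algorithm RESCALE saves evaluations at the price of solving many linear programs. Consecutive programs differ, on average, in the grids of few variables when the number of programs is comparable to the number of rescalings. It is open whether reoptimization can exploit this to give running time nearly linear in $m\log U$ for network flows, independently of the function values.

For general integer programs, Corollary 5.2 gives the optimal order for the coefficient of $\log B$, but leaves an additive term $n^2\Delta$. We do not know whether this term can be made nearly linear in $n$ for fixed $\Delta$.

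Theorem B leaves three questions. Its upper bound comes with no polynomial time algorithm. Its lower bound is proved only for deterministic algorithms. Finally, the polytope in §3.3 is described by exponentially many vertices, and we do not know whether the exponent $3/2$ occurs for network flows with unevenly spaced breakpoints.
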